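# Multi-Agent Asynchronous Online Optimization with Bare Gradients: the Price of Not Sharing Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent asynchronous online optimization with strongly convex losses, $O(d\log T)$ regret is attainable without knowing the maximum delay $d$. However, the first-order algorithm that attains it mixes each decision into the gradient sent to the other agents. We ask what remains possible when agents receive *bare gradients*, with no decision, timestamp or other label. The best existing bound for this feedback is $O(\sqrt{dT})$. We first improve it to $O(d^{2/3}T^{1/3})$ in every dimension. We then show that agents can use the curvature of the losses as a communication channel: in any fixed dimension and for any guess $h$ of the delay, they achieve $\tilde O(h+d^2/h)$ regret. Finally, we prove that this trade-off is optimal for deterministic algorithms up to logarithmic factors. Thus polylogarithmic regret does not require sharing decisions, but without them an unknown delay costs $d^2$ instead of $d$.

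## 1 Introduction

In online convex optimization (OCO), a learner chooses $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$, after which an adversary chooses a convex loss $f_t$. The goal is to control the regret
$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$
Hsieh et al. [2022] introduced a version for asynchronous networks. One agent acts in each round, its feedback reaches each agent after a delay of at most $d$, and there is no global counter. Their delayed dual averaging (DDA) attains $O(\sqrt{dT})$ regret. For $\lambda$-strongly convex losses, Bao, Wei and Wan [2025] obtain $O(d\log T)$ without knowing $d$, using approximate follow-the-delayed-leader (A-FTDL).

Both algorithms send one vector per round, but not the same vector. DDA sends $g_t=\nabla f_t(x_t)$, whereas A-FTDL sends $g_t-\lambda x_t$. The latter is unavailable if gradients are broadcast by the environment, or if an agent cannot match a late gradient to the decision that caused it. A single agent does not need this correction, since gradient descent in order of arrival already has $O(d\log T)$ regret [Wan et al., 2022]. That argument fails for several agents. With step sizes of order $1/t$, two agents who receive the first two gradients in opposite orders can end up a constant distance apart, and later steps in the interior of $\mathcal K$ preserve the gap. Without timestamps, they cannot sort the gradients. This raises our question: *what does the term $-\lambda x_t$ actually buy?*

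We show that, in fixed dimension and up to logarithmic factors, it buys exactly the freedom from knowing $d$. The table summarizes the results. Our upper bounds hold for any number of agents.

| Algorithm | Message | $d$ known | $d$ unknown |
|---|---|---|---|
| A-FTDL | $g_t-\lambda x_t$ | $O(d\log T)$ | $O(d\log T)$ |
| DDA | $g_t$ | $O(\sqrt{dT})$ | $O(d\sqrt T)$ if untuned |
| Theorem 1 | $g_t$ | $O(d^{2/3}T^{1/3})$ | $O(dT^{1/3})$ |
| Theorem 2 | $g_t$ | $O(n^3d\log^6T)$ | $O(n^3d^2\log^6T)$ |

Theorem 3 shows that both new entries in the last column are essentially tight for deterministic algorithms. When $d$ is unknown, a bound linear in $d$ must carry the factor $T^{1/3}$, and a bound polylogarithmic in $T$ must be quadratic in $d$.

The main idea is behind Theorem 2. The agents perturb their decisions by a signal that encodes their current position. If the gradients counteract the perturbation, they broadcast the signal. If they do not, the decisions move, and strong convexity turns this movement into a negative term in the regret.

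## 2 Related Work

We review results on delayed feedback and then the sources of our techniques.

### 2.1 OCO with Delays

Weinberger and Ordentlich [2002] and Langford et al. [2009] study fixed delays, and their reductions show that a factor linear in $d$ is unavoidable for strongly convex losses. Quanrud and Khashabi [2015] and Wan et al. [2022] handle arbitrary delays without timestamps for one agent. Qiu et al. [2025] and Ryabchenko et al. [2026] refine the dependence on the delays, again for one agent, so there is only one arrival order.

For several agents, van der Hoeven et al. [2022] give comparator-adaptive bounds of order $\sqrt T$ using timestamps. The logarithmic bounds of Bao et al. [2025] use either entire loss functions or the vectors $g_t-\lambda x_t$. We know of no earlier $o(\sqrt T)$ bound for several agents with bare gradients.

### 2.2 Adaptivity and Implicit Communication

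Our regularizer is standard in comparator-adaptive learning [McMahan and Orabona, 2014; Jacobsen and Cutkosky, 2022]. Centering such a learner at an average of past decisions to exploit strong convexity is an idea of Cutkosky and Orabona [2018].

Signalling through actions goes back to Witsenhausen [1968] and is common in multiplayer bandits [Boursier and Perchet, 2019]. In that setting, Gan [2026] uses the fact that an adversary who blocks communication also forfeits regret. Our signal is a multi-frequency analog code like those of Vaishampayan and Costa [2003], and our decoder adapts the extension formula of McShane [1934].

## 3 Our Results

After stating the model, we present a simple algorithm, the signalling algorithm, and the lower bound. Norms are Euclidean unless marked otherwise.

### 3.1 Assumptions

The first three assumptions are those of Bao et al. [2025].

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ for all $t$ and $x\in\mathcal K$.

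**Assumption 2.** $\mathcal K$ is closed and convex, contains $0$, and has diameter $D>0$.

**Assumption 3.** Each $f_t$ is $\lambda$-strongly convex on $\mathcal K$.

**Assumption 4 (bare gradients).** Agent $i$ receives $g_t$ exactly once, with nothing attached, at the end of round $t+d_{t,i}-1$, where $1\le d_{t,i}\le d\le T$. Simultaneous arrivals are ordered arbitrarily, and there is no other communication. A decision may depend on the agent's identity, its own ordered history of arrivals and activations, and $\mathcal K,G,\lambda,T$.

Let $u$ be the best fixed decision, and let $\mathcal F_t$ be the set of rounds whose gradients the active agent holds at round $t$. Then $[t-d]\subseteq\mathcal F_t\subseteq[t-1]$.

Assumptions 1 and 3 imply $\lambda D\le2G$. Hence the function $x\mapsto\langle g_t,x-u\rangle-\frac\lambda2\|x-u\|^2$ is $3G$-Lipschitz on $\mathcal K$, and strong convexity gives, for every $w\in\mathcal K$,
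$$f_t(x_t)-f_t(u)\le\langle g_t,w-u\rangle-\frac\lambda2\|w-u\|^2+3G\|x_t-w\|.\tag{1}$$

### 3.2 Retuned Dual Averaging

A change of learning rate already lets DDA benefit from curvature.

> **Algorithm 1: Retuned DDA (any agent)**
>
> 1. Given a guess $h\ge1$, let $\beta_j=\lambda h^{1/3}j^{2/3}$.
> 2. Maintain the number $j$ and the sum $S$ of the vectors received.
> 3. When active, play a minimizer of $\langle S,x\rangle+\frac{\beta_j}{2}\|x\|^2$ over $\mathcal K$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$R_T\le\frac{G^2}{\lambda}\Big[(6h+9d)(T/h)^{1/3}+6d\big(1+\ln(T/d)\big)\Big].$$

*Proof.* We use the be-the-leader lemma.

**Lemma 1** [Kalai and Vempala, 2005]. *If $w_j$ minimizes $\sum_{i\le j}\phi_i$ over $\mathcal K$ for each $j$, then $\sum_j\phi_j(w_j)\le\sum_j\phi_j(u)$ for all $u\in\mathcal K$.*

Let $\mu_t=\beta_t-\beta_{t-1}\le\beta_t/t$, and apply the lemma to $\phi_t(x)=\langle g_t,x\rangle+\frac{\mu_t}2\|x\|^2$. Since $\|u\|^2-\|w_t\|^2\le2D\|w_t-u\|$,
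$$\sum_t\Big(\langle g_t,w_t-u\rangle-\frac\lambda2\|w_t-u\|^2\Big)\le\sum_t\Big(\mu_tD\|w_t-u\|-\frac\lambda2\|w_t-u\|^2\Big).$$
The right side is at most $\frac{D^2}{2\lambda}\sum_t\mu_t^2\le6G^2h^{2/3}T^{1/3}/\lambda$.

Next, let $j=|\mathcal F_t|$. Adding the optimality conditions of $x_t$ and $w_t$ gives
$$\beta_t\|x_t-w_t\|^2\le\Big\langle\sum_{s\in[t]\setminus\mathcal F_t}g_s+(\beta_t-\beta_j)x_t,\;x_t-w_t\Big\rangle.$$
Because $\beta_j/\beta_t\ge j/t$, we get $\|x_t-w_t\|\le dG/\beta_t+D\min\{1,d/t\}$. Summing (1) with $w=w_t$ completes the proof. ∎

**Remark 1.** The choices $h=d$ and $h=1$ give $O(d^{2/3}T^{1/3})$ and $O(dT^{1/3})$. The first improves on $\sqrt{dT}$ by a factor of $(T/d)^{1/6}$ in every dimension.

### 3.3 Follow-the-Signalled-Leader

To do better, the agents must center their regularizers at nearly the same point, which should be close to $u$. We call this point the *anchor*. To keep disagreements from accumulating, each agent discards its state after every epoch and rebuilds the anchor from recent gradients alone. The signal ensures that these gradients contain enough information.

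**Decisions.** Set
$$\kappa=\lceil\log_2T\rceil+2,\qquad\sigma=D/T,\qquad m=4n\kappa,\qquad A=20\sqrt n\,\kappa.$$
Let $\Omega(v)=\int_0^{\|v\|}\ln(1+z/\sigma)\,dz$. For $y\in\mathcal K$ and $p\in\mathbb R^n$, define
$$X(y,p)=\operatorname*{argmin}_{x\in\mathcal K}\ \langle p,x\rangle+\Omega(x-y),\qquad r(y,p)=\sigma+\|X(y,p)-y\|.$$

**Signal.** A *message* is a pair $(y,\tau)\in\mathcal K\times[\sigma,\infty)$, consisting of a position and a resolution. Number the triples $(i,\ell,q)\in[n]\times\{0,\dots,\kappa-1\}\times\{0,1,2,3\}$ by $a\in[m]$. With $D_\ell=2^{-\ell}D$ and $e_i$ the $i$-th basis vector, put
$$c_a(y,\tau)=A\min\{1,D_\ell/\tau\}\,\sin\big(y_i/D_\ell+q\pi/2\big)\,e_i.$$
For a phase of length $N=2mL$, set $\Gamma_0=0$ and $\Gamma_j=c_a$ for $(2a-1)L\le j\le2aL$. Interpolate linearly at the remaining indices. Then
$$\|\Gamma_{j+1}-\Gamma_j\|\le\frac{4mA}N,\qquad\|\Gamma_j(y,\tau)-\Gamma_j(y',\tau')\|\le A\,\frac{\|y-y'\|+|\tau-\tau'|}{\tau}.\tag{2}$$
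The second bound holds because the factor $\min\{1,D_\ell/\tau\}$ is at most $D_\ell/\tau$ and changes by at most $|\tau-\tau'|/\max\{\tau,\tau'\}$.

**Decoder.** Given vectors $P_0,\dots,P_{N-1}$, score each message by how far the decisions would have strayed had it been sent:
$$E(y,\tau)=\tau+\frac{4m}N\sum_{j=0}^{N-1}r\big(y,P_j-\Gamma_j(y,\tau)\big).$$
The decoder returns an uncertainty $\delta$ and an anchor $\theta$, where
$$\delta=\min_{y,\tau}E(y,\tau),\qquad\vartheta_i=\min_{y,\tau}\{y_i+2E(y,\tau)\},\qquad\theta=\Pi_{\mathcal K}(\vartheta).\tag{3}$$
Here $\Pi_{\mathcal K}$ is Euclidean projection. The minima exist because $E$ is continuous, $E\ge\tau$, and $\mathcal K$ is compact.

> **Algorithm 2: Follow-the-Signalled-Leader (any agent)**
>
> Given a guess $h\ge1$, set $\theta_1=0$ and $\delta_1=0$. For epochs $k=1,2,\dots$:
>
> 1. Set $N_k=2m2^k$ and $\eta_k=1/(G\sqrt{h\kappa N_k})$. Each of the two phases below lasts for $N_k$ arrivals. Within a phase, $P_j$ is $\eta_k$ times the sum of its first $j$ arrivals.
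> 2. *Locating phase.* If active after $j$ arrivals, play $X(\theta_k,P_j)$.
> 3. Let $y_k$ and $\bar r_k$ be the averages of $X(\theta_k,P_j)$ and $r(\theta_k,P_j)$ over $0\le j<N_k$. Set $\tau_k=\sigma+(\delta_k+\bar r_k/\sqrt n)/12$.
> 4. *Signalling phase.* If active after $j$ arrivals, play $X\big(y_k,P_j-\Gamma_j(y_k,\tau_k)\big)$.
> 5. Compute $(\delta_{k+1},\theta_{k+1})$ by (3) from the $P_j$ of the signalling phase.

**Theorem 2.** *Under Assumptions 1–4, there is an absolute constant $C$ such that, for all $h\ge1$ and all $d$, Algorithm 2 satisfies*
$$R_T\le C\,n^3\kappa^6\,\frac{G^2}\lambda\Big(h+\frac{d^2}h\Big).$$

*Proof.* We need four lemmas. The first says that the sensitivity of a decision is proportional to its distance from the anchor.

**Lemma 2.** *If $y,y'\in\mathcal K$ and $\|p-p'\|\le1/2$, then both $\|X(y,p)-X(y',p')\|$ and $|r(y,p)-r(y',p')|$ are at most*
$$4\kappa\|y-y'\|+2\|p-p'\|\,r(y,p).$$

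*Proof of Lemma 2.* For $\|v\|\le D$ we have $\|\nabla\Omega(v)\|\le\ln(1+T)\le\kappa-1$. The eigenvalues of $\nabla^2\Omega(v)$ are $1/(\sigma+\|v\|)$ and $\ln(1+\|v\|/\sigma)/\|v\|$. Since $1\le(1+1/z)\ln(1+z)\le1+\ln(1+z)$, they lie between $1/(\sigma+\|v\|)$ and $\kappa/(\sigma+\|v\|)$.

Let $x=X(y,p)$ and $x'=X(y',p')$. Their optimality conditions add up to
$$\langle\nabla\Omega(x-y)-\nabla\Omega(x'-y'),\,x-x'\rangle\le\langle p'-p,\,x-x'\rangle.\tag{4}$$
The difference of gradients equals $J\big((x-x')-(y-y')\big)$, where $J$ is the average Hessian along the segment from $x'-y'$ to $x-y$. Let $\mu$ be the average of $1/(\sigma+\|v\|)$ along that segment. Then $\mu I\preceq J\preceq\kappa\mu I$, so (4) gives
$$\|x-x'\|\le\kappa\|y-y'\|+\|p-p'\|/\mu.$$
Moreover, $1/\mu\le r(y,p)+\|x-x'\|+\|y-y'\|$. Rearranging yields
$$\|x-x'\|\le(2\kappa+1)\|y-y'\|+2\|p-p'\|\,r(y,p).$$
The bound for $r$ follows by adding $\|y-y'\|$. ∎

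The key lemma states that no data can give two distant messages low scores, even on the boundary of $\mathcal K$.

**Lemma 3.** *For any $P_0,\dots,P_{N-1}$ and any two messages,*
$$\|y-y'\|_\infty\le E(y,\tau)+E(y',\tau').$$

*Proof of Lemma 3.* By symmetry, assume $\Delta:=\|y-y'\|_\infty=y_i-y_i'$. The claim is immediate unless $\Delta>\tau+\tau'\ge2\sigma$. In that case, choose $\ell<\kappa$ with $D_\ell/2<\Delta\le D_\ell$. At this scale the factor $\min\{1,D_\ell/\tau\}$ equals 1 for both messages.

The angles $y_i/D_\ell$ and $y_i'/D_\ell$ differ by an amount in $(1/2,1]$. Hence either their sines or their cosines differ by at least $\sqrt2\sin(1/4)>1/3$. Some $a=(i,\ell,q)$ therefore satisfies
$$c_a(y',\tau')-c_a(y,\tau)=\nu Ae_i,\qquad\nu\ge1/3.$$

Fix $j$ with $(2a-1)L\le j<2aL$, and let $x,x'$ be the decisions at index $j$ under the two messages. By (4),
$$\nu A(x_i-x_i')\le2\kappa\|x-x'\|.$$
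Suppose $\|x-y\|+\|x'-y'\|\le\Delta/2$. Then $x_i-x_i'\ge\Delta/2$ and $\|x-x'\|\le\frac32\sqrt n\,\Delta$. This forces $A\le18\sqrt n\kappa$, a contradiction. Each of these $L$ indices thus contributes at least $(4m/N)(\Delta/2)=\Delta/L$ to the sum of the two scores. ∎

It follows that the decoder is accurate and stable.

**Lemma 4.** *(a) Every message satisfies $\|\theta-y\|\le2\sqrt n\,E(y,\tau)$.*

*(b) If $\|\hat P_j-P_j\|\le\xi\le1/4$ for all $j$, the corresponding outputs satisfy $|\hat\delta-\delta|\le2\xi\delta$ and $\|\hat\theta-\theta\|\le36\sqrt n\,\xi\delta$.*

*Proof of Lemma 4.* Let $(y',\tau')$ attain the minimum defining $\vartheta_i$. By Lemma 3, every message satisfies
$$y_i-E(y,\tau)+E(y',\tau')\le\vartheta_i\le y_i+2E(y,\tau).$$
This proves (a), since projection is nonexpansive. Taking $(y,\tau)$ to minimize $E$ also shows that $E(y',\tau')\le3\delta$.

For (b), Lemma 2 gives $|\hat E-E|\le2\xi E$ pointwise, which proves the bound for $\delta$. At the minimizer defining $\hat\vartheta_i$ we have $E\le2\hat E\le6\hat\delta\le9\delta$. So at both minimizers, the objectives $y_i+2E$ and $y_i+2\hat E$ differ by at most $36\xi\delta$. Hence $|\hat\vartheta_i-\vartheta_i|\le36\xi\delta$. ∎

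**Lemma 5.** *The sum of the first $j$ vectors received by any agent is within $dG$ of $g_1+\dots+g_j$.*

*Proof of Lemma 5.* Let $I$ be the set of rounds that produced these vectors, and suppose $I\ne[j]$. Put $t=\min([j]\setminus I)$ and $t'=\max I$. Since $g_{t'}$ arrived before $g_t$, we have $t'\le t+d-1$. The symmetric difference of $I$ and $[j]$ lies in $[t,t']$, so it has at most $d$ elements. ∎

We now bound the regret, writing $\lesssim$ for inequality up to an absolute constant. We may assume $T\ge m$, since otherwise $R_T\le GDT\le2mG^2/\lambda$.

Consider an *ideal agent* that is never active and runs Algorithm 2 on the actual gradients $g_1,g_2,\dots$, received without delay. Unmarked symbols refer to this agent. Let $w_t$ be the decision it would play at round $t$. Let $r_t$ be $\sigma$ plus the distance from $w_t$ to the current anchor, which is $\theta_k$ or $y_k$.

The ideal agent's epochs partition $[T]$, with the last possibly incomplete. Each has $N_k\le4T$, so there are at most $\kappa$ of them. Define
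$$\rho_k=\frac1{N_k}\sum_{t\in\text{epoch }k}\|w_t-u\|,\qquad\alpha_k=\delta_k+\frac{\|\theta_k-u\|}{\sqrt n},\qquad z_k=\sigma+\rho_k+\frac{\alpha_k}m.$$

*Step 1: the anchors are accurate unless the decisions stray from $u$.* By convexity, $\|y_k-u\|$ is at most the locating phase's share of $\rho_k$. The triangle inequality then gives
$$\frac1{N_k}\sum_{\text{locating}}r_t\le\sigma+\rho_k+\|\theta_k-u\|\le\sqrt n\,mz_k,\qquad\frac1{N_k}\sum_{\text{signalling}}r_t\le\sigma+\rho_k.\tag{5}$$
In particular, $\tau_k\le\sigma+(\alpha_k+\sigma+\rho_k)/12$, and $\delta_k,\tau_k\lesssim mz_k$.

When the decoder scores the true message, it reproduces the decisions $w_t$. Thus $E(y_k,\tau_k)\le\tau_k+4m(\sigma+\rho_k)$, and Lemma 4(a) gives
$$\alpha_{k+1}\le3E(y_k,\tau_k)+\rho_k\le\frac{\alpha_k}4+13m(\sigma+\rho_k).$$
Multiply by $\sqrt{N_{k+1}}=\sqrt{2N_k}$ and sum over $k$. Using $\sqrt2/4<1$, $\sqrt{N_1}\alpha_1\le mD$ and $\sigma\sum_k\sqrt{N_k}\lesssim D$, we obtain
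$$\sum_k\sqrt{N_k}\,z_k\lesssim D+\sum_k\sqrt{N_k}\,\rho_k.\tag{6}$$

*Step 2: real agents stay close to the ideal agent.* Let $H=h+d^2/h$ and $\varepsilon_k=dG\eta_k$. Call epoch $k$ *late* if $N_k\ge C_0n^3\kappa^5H$, for a sufficiently large absolute constant $C_0\ge320^2$. In a late epoch,
$$k\ge2,\qquad n\kappa^2\varepsilon_k\le C_0^{-1/2},\qquad4mA/N_k\le G\eta_k.\tag{7}$$
The middle inequality ensures the smallness conditions of Lemmas 2 and 4 wherever they are used below.

Call a round *regular* if it lies in a late epoch and is not among the first $d$ rounds of its phase. At a regular round, the active agent is in the same phase as the ideal agent, and their indices satisfy $j-d<j'\le j$. Mark the active agent's quantities with hats.

By Lemma 5, corresponding vectors $\hat P$ and $P$ differ by at most $2\varepsilon_k$ in this epoch, and by at most $2\varepsilon_{k-1}\le3\varepsilon_k$ in the previous one. The decoder uses no earlier state, so Lemma 4(b) gives
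$$|\hat\delta_k-\delta_k|\lesssim\varepsilon_k\delta_k,\qquad\|\hat\theta_k-\theta_k\|\lesssim\sqrt n\,\varepsilon_k\delta_k.$$
We also have $\|\hat P_{j'}-P_j\|\le3\varepsilon_k$. In the locating phase, Lemma 2 therefore yields
$$\|x_t-w_t\|\lesssim\varepsilon_k(\sqrt n\,\kappa\delta_k+r_t).\tag{8}$$

For a round of the signalling phase, first apply Lemma 2 at equal indices of the locating phase and average. By the definition of $\tau_k$,
$$\|\hat y_k-y_k\|\lesssim\sqrt n\,\kappa\varepsilon_k\tau_k,\qquad|\hat\tau_k-\tau_k|\lesssim\kappa\varepsilon_k\tau_k.$$
The factor $\tau_k$ cancels in (2). Together with (7), this gives
$$\big\|\big(\hat P_{j'}-\Gamma_{j'}(\hat y_k,\hat\tau_k)\big)-\big(P_j-\Gamma_j(y_k,\tau_k)\big)\big\|\lesssim n\kappa^2\varepsilon_k.$$
Another application of Lemma 2 yields
$$\|x_t-w_t\|\lesssim\varepsilon_k(\sqrt n\,\kappa^2\tau_k+n\kappa^2r_t).\tag{9}$$
Summing (8) and (9), and using (5) and $\delta_k,\tau_k\lesssim mz_k$, we get
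$$\sum_{\text{regular }t\in\text{epoch }k}\|x_t-w_t\|\lesssim n^{3/2}\kappa^3\varepsilon_kN_kz_k.\tag{10}$$

*Step 3: the linearized regret of the ideal agent.* Consider a phase of a late epoch, with anchor $y$. Here $w_t=X(y,p_t)$, where $p_t$ starts at $0$ and has increments $\eta_kg_t-\gamma_t$. The vector $\gamma_t$ is the increment of the signal, and is zero in the locating phase. By (2) and (7), the increments of $p_t$ have norm at most $2G\eta_k$. Lemma 2 then gives $\|X(y,p_{t+1})-w_t\|\le4G\eta_kr_t$.

Apply Lemma 1 to $\Omega(\cdot-y)$ followed by the functions $\langle\eta_kg_t-\gamma_t,\cdot\rangle$. Since $0\le\Omega(u-y)\le\kappa\|u-y\|$,
$$\sum_t\langle\eta_kg_t-\gamma_t,\,w_t-u\rangle\le\kappa\|u-y\|+8G^2\eta_k^2\sum_tr_t.$$
Moreover, $\sum_t\langle\gamma_t,w_t-u\rangle\le4mA\rho_k$ and $\|u-y\|\le\sqrt n\,mz_k$. Adding the two phases and using (5),
$$\sum_{t\in\text{epoch }k}\langle g_t,w_t-u\rangle\lesssim n^{3/2}\big(\kappa^2/\eta_k+\kappa G\varepsilon_kN_k\big)z_k.\tag{11}$$

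*Step 4: curvature absorbs these terms.* Put $Q=n^{3/2}\kappa^{5/2}G\sqrt H$. We have $1/\eta_k=G\sqrt{h\kappa N_k}$ and $\varepsilon_kN_k=d\sqrt{N_k/(h\kappa)}$. Hence (11) and $G$ times (10) are both $\lesssim Q\sqrt{N_k}\,z_k$.

The epochs that are not late contain $O(n^3\kappa^5H)$ rounds, and at most $2d\kappa\le\kappa H$ other rounds are not regular. In these rounds, the terms of (1) not covered by (10) or (11) contribute at most $4GD\le8G^2/\lambda$ per round, which is $O(Q^2/\lambda)$ in total. We keep the negative term of (1) in every round.

By Cauchy–Schwarz, $\sum_{t\in\text{epoch }k}\|w_t-u\|^2\ge N_k\rho_k^2/2$. Now sum (1) with $w=w_t$, and use (6) and $QD\le2Q^2/\lambda$. For an absolute constant $C_1$,
$$R_T\le\frac{C_1Q^2}\lambda+\sum_k\Big(C_1Q\sqrt{N_k}\,\rho_k-\frac\lambda4N_k\rho_k^2\Big)\le\frac{(C_1+\kappa C_1^2)\,Q^2}\lambda.\qquad∎$$

**Remark 2.** With $h=d$, the regret is $\tilde O(d)$ in fixed dimension, which is optimal up to logarithmic factors even for one agent. With $h=1$, it is $\tilde O(d^2)$ with no information about the delays. Unlike A-FTDL, Algorithm 2 does not use $\lambda$, although it does use $G$ and $T$.

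**Remark 3.** Decoding happens only $O(\log T)$ times, but (3) requires nonconvex minimization in $n+1$ variables. We do not claim a running time polynomial in $n$.

### 3.4 Lower Bound for Unknown Delays

The term $d^2/h$ is necessary, already for three agents on an interval. We use quadratic losses in the style of Abernethy et al. [2008].

**Theorem 3.** *Let $\mathcal K=[-1,1]$, $\lambda=1$ and $G=4$. Suppose that a deterministic algorithm for three agents obeys Assumption 4 and guarantees $R_T\le B$, with $B\ge1$, whenever all delays equal 1. If $512B\le d\le\sqrt{BT}$, then on some instance with delays at most $d$,*
$$R_T\ge\frac{d^2}{512B}.$$

*Proof.* Let $N=\lfloor d^2/(256B)\rfloor$. We use the losses
$$f_t(x)=g_t(x-x_t)+\tfrac12(x-x_t)^2,\qquad g_t\in\{-2,2\}.$$
They satisfy Assumptions 1 and 3, and for every $b\in\mathcal K$,
$$f_t(x_t)-f_t(b)=g_t(x_t-b)-\tfrac12(x_t-b)^2.\tag{12}$$

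*Two runs without delay.* Fix $b\in\{-1,1\}$. Activate agent 1 in odd rounds and agent 2 in even rounds. Draw $g_t\in\{-2,2\}$ with conditional mean $x_t-b$. By (12), the expected regret against $b$ is $\frac12\mathbb E\sum_t(x_t-b)^2$, and this is at most $B$.

By Markov's inequality and Kolmogorov's maximal inequality, each of the events
$$\sum_{t\le N}(x_t-b)^2\le8B,\qquad\max_{j\le N}\Big|\sum_{t\le j}\big(g_t-(x_t-b)\big)\Big|\le4\sqrt N$$
has probability at least $3/4$. Fix a run in which both hold, with gradients $v_j^b$ and decisions $x_j^b$. For all $j\le N$,
$$|v_1^b+\dots+v_j^b|\le\sqrt{8BN}+4\sqrt N\le7\sqrt{BN}\le d/2.\tag{13}$$

*One run that looks like both.* Choose an even integer $t_0\in[d/4+1,\,d/4+3]$. The hypotheses give $t_0+N\le d^2/B\le T$. Activate agent 3 in the first $t_0$ rounds. Afterwards, activate agent 1 in odd rounds and agent 2 in even rounds. For $t\le t_0+N$, set $g_t=2$ if $t$ is odd and $g_t=-2$ if $t$ is even.

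We deliver these gradients so that agent 1 sees the sequence $v^{1}$ and agent 2 sees $v^{-1}$. Agent 3 receives everything immediately. If $v_j^b$ is the $a$-th occurrence of $2$ in its sequence, match it to round $2a-1$. If it is the $a$-th occurrence of $-2$, match it to round $2a$. By (13), $|2a-j|\le d/4$, so the matched round is within $d/4+1\le t_0$ of $j$. We can therefore deliver its gradient at the end of round $t_0+j$.

By (13) with $j=N$, every unmatched round exceeds $N-d/4$. We deliver those gradients at the end of round $t_0+N$. All delays are at most $t_0+d/4+2\le d$.

At round $t_0+j$, for $1\le j\le N$, the active agent has exactly the history it had at round $j$ of run $b$, where $b=1$ for odd $j$ and $b=-1$ for even $j$. It therefore plays $x_j^b$. By (12), its regret against $0$ in this round is
$$2bx_j^b-\tfrac12(x_j^b)^2\ \ge\ \tfrac32-2|x_j^b-b|\ \ge\ 1-2(x_j^b-b)^2.$$
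Each of the first $t_0$ rounds contributes at least $-5/2$. After round $t_0+N$ we use $f_t(x)=x^2/2$ without delay, and these rounds contribute nonnegatively. Since $d\ge512B$,
$$R_T\ge N-32B-\tfrac52t_0\ge\frac{d^2}{256B}-d\ge\frac{d^2}{512B}.\qquad∎$$

**Remark 4.** Theorem 3 matches Theorem 2 along the whole trade-off: regret $\tilde O(h)$ without delay forces regret $\tilde\Omega(d^2/h)$ at larger delays, until the regret becomes linear in $T$. Two consequences for algorithms that do not know $d$ are the following.

- A guarantee $d^p\operatorname{polylog}T$ for all $d$ requires $p\ge2$. To see this, take $d=\lfloor\sqrt T\rfloor$.
- A guarantee $d\psi$ for all $d$, where $\psi=\psi(T)\ge1$, requires $\psi=\Omega(T^{1/3})$. Indeed, either $\psi=\Omega(T)$, or Theorem 3 applies with $B=\psi$ and $d=\lfloor\sqrt{\psi T}\rfloor$ and gives $d\le512\psi^2$.

Thus no deterministic algorithm can recover the guarantee of A-FTDL from bare gradients, and Algorithm 1 with $h=1$ has the best possible guarantee that is linear in $d$.

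**Remark 5.** With many agents, the lower bound persists even if each can recognize its own gradients. Let agent $j$ play round $j$ of the two undelayed runs and round $t_0+j$ of the combined run, and let further agents play the first $t_0$ rounds. Deliver $v^1$ to the odd agents and $v^{-1}$ to the even ones. Each then decides before its own gradient exists, and the proof is unchanged.

## 4 Conclusion and Future Work

We studied strongly convex multi-agent optimization in which only bare gradients are received. In fixed dimension, the deterministic trade-off between a guessed delay $h$ and the true delay $d$ is $h+d^2/h$, up to logarithmic factors. Sharing decisions is therefore unnecessary for polylogarithmic regret, but bare gradients alone cannot give such regret with a linear dependence on an unknown delay.

Three questions remain open. Can the factor $n^3$ be removed, or is $T^{1/3}$ the right rate in very high dimension? Is there an efficient decoder? Can randomization circumvent Theorem 3 against an oblivious adversary?
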